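\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\begin{document}

\newcommand{\La}{\langle}
\newcommand{\Ra}{\rangle}
\newcommand{\tr}{\operatorname{tr}}

\title{The Growth Threshold for Self-averaging\\ in On-line Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\setlength{\parindent}{0.0cm}
Under the local conditions of Reents and Urbanczik, the order parameters of
on-line learning converge in mean square if their increments grow at most
linearly, and may fail to do so for quadratic growth. We locate the threshold.
If only second moments are bounded, linear growth is optimal. If the increments
have tails $\exp(-z^\beta)$, $\beta\ge1$, in units of a regular growth function,
the threshold is $x\ln x\,\ln\ln x\,(\ln\ln\ln x)^{1-1/\beta}$, strictly below
the limit set by Osgood's condition. At the threshold, self-averaging is
guaranteed up to an explicit time and no longer. The transition occurs for
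backpropagation in soft committee machines with Gaussian inputs and generic
initial overlaps: among activations of slowly varying slope, the critical growth
is $h(\ln|h|\,\ln\ln|h|)^{1/4}$.
\end{abstract}

The theory of on-line learning replaces a random motion in a high dimensional
weight space by differential equations for a few order parameters
\cite{BS,SS}. Reents and Urbanczik \cite{RU} justified this step and separated
two notions of convergence. Convergence in probability needs only conditions
near the deterministic trajectory. Self-averaging, meaning convergence in mean
square, also needs a global bound on the increments. They proved that linear
growth in the order parameters is sufficient, and gave a random walk with
quadratic growth for which the averages diverge.

To our knowledge the range between these two cases has remained open. For
two-layer networks, convergence in the mean is proved in \cite{Goldt} when the
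activation and its first two derivatives are bounded. The limit theorems of
\cite{BGJ,CPPS} admit more general models, but hold in distribution or with high
probability. The closest negative result concerns the Euler scheme for
stochastic differential equations. Hutzenthaler, Jentzen and Kloeden \cite{HJK}
show that its moments diverge when a coefficient grows like a power larger than
one, and they point out that $x\log|x|$ is beyond their estimates.

The purpose of this paper is to determine how far the growth condition of
\cite{RU} can be relaxed. One might expect the answer to be Osgood's condition
$\int^\infty dx/\phi(x)=\infty$ on the growth rate $\phi$, which rules out
blow-up of the differential equation. This turns out to be false even for
Gaussian tails. We begin with the result for backpropagation, and then state the
general thresholds. The proofs rest on matching upper and lower estimates for
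the contribution of rare pattern sequences. These are applied first to the
general conditions, then to the random walk of \cite{RU} with a modified step
size, and finally to backpropagation.

Throughout, $\ln_2=\ln\ln$, $\ln_3=\ln\ln\ln$, and $n=\lfloor tN\rfloor$ for a
fixed $t>0$. The symbols $\La\cdot\Ra$ and $P$ refer to the whole pattern
sequence. With a subscript $\xi$ they refer to the current pattern, the past
being fixed. We write $\La Y;\mathcal A\Ra$ for the average of
$Y1_{\mathcal A}$. Constants $C$ do not depend on $N$ and may change from line
to line. All estimates are meant for large $N$.

Consider a soft committee machine with weights $w_1,\dots,w_K\in\mathbb R^N$
which learns from a teacher with weights $B_1,\dots,B_M$. The patterns $\xi$ are
independent standard Gaussian vectors. With the fields $h_i=w_i^T\xi$ and
$y_j=B_j^T\xi$, one step of backpropagation with learning rate $\eta>0$ is
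\begin{equation}
w_i'=w_i+N^{-1}\psi_i\,\xi,\qquad \psi_i=\eta D\,g'(h_i),\qquad
D=\sum_j g(y_j)-\sum_i g(h_i). \label{bp}
\end{equation}
The order parameter $Q^\mu$ is the Gram matrix of all $K+M$ vectors after $\mu$
steps, and $Q(t)$ is the solution of the usual limiting equations, recalled in
(\ref{Gbp}) below. We take $Q^0=Q(0)$ positive definite and independent of $N$.
The generalization error is $\epsilon_g=\frac12\La D^2\Ra_\xi$.

Assume that $g\in C^2$, $g(0)=0$, and $g''$ is polynomially bounded. Assume
further that $g'(h)\sim\gamma(|h|)$ as $h\to\pm\infty$, where $\gamma$ is
positive, nondecreasing and slowly varying, i.e.\ $\gamma(2h)/\gamma(h)\to1$.
Finally, suppose that the limit
\[
a=\lim_{h\to\infty}\frac{\gamma(h)}{(\ln h\,\ln_2h)^{1/4}}\in[0,\infty]
\]
exists, and put $\kappa=\eta^2K^2a^4$. With $1/0=\infty$ and $1/\infty=0$, the
following holds for every $p>0$.
\begin{description}
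\item[(I)] If $a<\infty$, then $Q(t)$ exists for all times and $Q^n\to Q(t)$ in
probability. The moment $\La|Q^n|^p\Ra$ is bounded for $t<1/(p\kappa)$, and
$\La|Q^n-Q(t)|^2\Ra=O(1/N)$ for $t<1/(2\kappa)$.

If $0<a<\infty$ and $t>1/(p\kappa)$, then
\begin{equation}
\lim_{N\to\infty}\frac{\ln\La|Q^n|^p\Ra}{N\ln_2N}=pt-\frac1\kappa\;.
\label{rate}
\end{equation}
If $a=\infty$, then $\La|Q^n|^p\Ra\to\infty$ for every $t>0$.

The average of $\epsilon_g$ converges to its deterministic value for
$t<1/\kappa$ and diverges for $t>1/\kappa$.
\end{description}
For instance, $g(h)=h[\ln(e+h^2)]^r$ is self-averaging at all times if
$0\le r\le1/4$, and at no positive time if $r>1/4$.

A heuristic argument explains (\ref{rate}). For large $q=\sum_i|w_i|^2$, the
increment of $q$ is at most about $N^{-1}\kappa q\ln q\ln_2q$ times a variable
with tail $e^{-z}$. Driving $q$ up to $e^N$ in a short time therefore has
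probability about $\exp(-N\ln_2N/\kappa)$. At this height the steps are no
longer small, and each multiplies $q$ by about $\ln N$. So $q^p$ gains a factor
$\exp(ptN\ln_2N)$.

To see which part of this is general, we use the framework of \cite{RU}. A state
vector, with deterministic initial value, evolves by
$J^{\mu+1}=J^\mu+N^{-1}f(J^\mu,\xi^\mu)$ with independent patterns $\xi^\mu$.
The order parameters are $Q^\mu=J^\mu*J^\mu$, where $*$ is a symmetric bilinear
map into a space of fixed finite dimension. Thus
\begin{equation}
Q^{\mu+1}=Q^\mu+N^{-1}F(J^\mu,\xi^\mu),\qquad F=2J*f+N^{-1}f*f .
\end{equation}
The map $f$ and the law of the patterns may depend on $N$. Suppose that
$\dot Q=G(Q)$ has a solution on $[0,t]$. Let $U$ be a compact set containing all
possible values of the order parameters within some distance $\epsilon_0>0$ of
this solution. The local conditions are:
\begin{description}
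\item[(a)] $G$ is Lipschitz on $U$.
\item[(b)] $|Q^0-Q(0)|\le l(N)$, and $|\La F\Ra_\xi-G(J*J)|\le l(N)$ whenever
$J*J\in U$, where $l(N)\to0$.
\end{description}
The theorem of \cite{RU} states that (a), (b) and the global condition
$\La|F|^2\Ra_\xi\le C(1+|J*J|)^2$ imply $\La|Q^n-Q(t)|^2\Ra=O(\varepsilon_N)$,
where $\varepsilon_N=N^{-1}+l(N)^2$.

Let now $\phi:[0,\infty)\to(0,\infty)$ be continuous and nondecreasing. We
replace the global condition by one of the following, required for all $J$ and
$N$:
\begin{description}
\item[(M$_m$)] $\La|F|^m\Ra_\xi\le\phi(|J*J|)^m$.
\item[(E$_\beta$)] $P_\xi\bigl(|F|>z\,\phi(|J*J|)\bigr)\le Ce^{-z^\beta}$ for
all $z\ge0$.
\end{description}
Such a condition is said to have \emph{critical time} $T\in[0,\infty]$ if two
things are true. First, for $t<T$, every process obeying it and (a), (b) has
$\La|Q^n-Q(t)|^2\Ra\to0$. Second, if $T<\infty$, there is a process obeying it,
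and obeying (a), (b) on every finite time interval, for which
$\limsup_N\La|Q^n|^2\Ra=\infty$ for every $t>T$. Since that process converges in
probability, its variance is then unbounded too.

We call $\phi$ \emph{regular} if it is constant on $[0,e]$ and
\begin{equation}
\phi(x)=x\ln x\;\lambda(\ln_2x)\quad\mbox{for }x\ge e ,
\end{equation}
where $\lambda\ge1$ is locally Lipschitz, nondecreasing, unbounded, and
satisfies $\lambda(2u)\le C\lambda(u)$. Put $\Phi(x)=\int_e^x dy/\phi(y)$.
\begin{description}
\item[(II)] The critical time of (M$_2$) is $\infty$ if $\phi(x)=O(x)$, and $0$
otherwise. If $m>2$ and $\phi(x)=\kappa x\ln x$ for large $x$, the critical time
of (M$_m$) is $\kappa^{-1}\ln(m/2)$.
\item[(III)] Let $\phi$ be regular. For $0<\beta<1$ the critical time of
(E$_\beta$) is $0$. For $\beta\ge1$ it is
\begin{equation}
T=\inf_{s>0}\Bigl(s+\frac\rho2\,s^{1-\beta}\Bigr),\qquad
\rho=\liminf_{x\to\infty}
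\frac{\Phi(x)^\beta}{\ln\bigl(\phi(x)/(x\ln x)\bigr)}\;, \label{T}
\end{equation}
and for $t<T$ the mean square error is $O(\varepsilon_N)$.
\item[(IV)] Let $\phi$ be regular, and consider the walk
$J^{\mu+1}=J^\mu+N^{-1}\sqrt{\phi(Q^\mu)}\,\xi^\mu$ in $\mathbb R^N$, with
standard Gaussian patterns, $Q^\mu=|J^\mu|^2$ and fixed $Q^0=Q(0)>0$. Put
\begin{equation}
T_w=\liminf_{x\to\infty}\int_{\ln\ln x}^{x}\frac{dy}{\phi(y)}\;. \label{Tw}
\end{equation}
For $t<T_w$ the mean square error is $O(1/N)$. For $t>T_w$ one has
$\limsup_N\La|Q^n|^p\Ra=\infty$ for every $p>0$.
\end{description}

So, for regular $\phi$ and $\beta\ge1$, self-averaging is guaranteed at all
times if and only if $\rho=\infty$. The borderline is
\begin{equation}
\phi(x)\sim\kappa\,x\ln x\,\ln_2x\,(\ln_3x)^{1-1/\beta},
\end{equation}
for which $\rho=(\beta/\kappa)^\beta$. This gives $T=1/(2\kappa)$ for
exponential tails and $T=2\sqrt2/\kappa$ for Gaussian tails. The function
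$x\ln x\ln_2x\ln_3x$ satisfies Osgood's condition and yet has $T=0$ for every
$\beta$. For $\beta<1$ the borderline is $x\ln x$: if $\phi=o(x\ln x)$, then
(E$_\beta$) implies (M$_3$) with arbitrarily small $\kappa$, so that $T=\infty$.

The walk in (IV) is that of \cite{RU}, with their step size $Q-1$ replaced by
$\sqrt{\phi(Q)}$. It tolerates faster growth: any fixed product
$x\ln x\cdots\ln_jx$, $j\ge2$, gives $T_w=\infty$. Its borderline is
$\phi(x)=\kappa x\ln x\ln_2x\cdots$ for large $x$, where the product runs over
\emph{all} iterated logarithms that exceed one. This function is regular and
gives $T_w=2/\kappa$ \cite{note}.

We start the proofs by reducing self-averaging to a tail estimate, using the
stopping argument of \cite{RU}; see also \cite{HMS}. Assume (a), (b) and
$\La|F|^2\Ra_\xi\le C$ for $J*J\in U$. Let $\Delta^\mu=Q^\mu-Q(\mu/N)$, and let
$\sigma$ be the first step with $|\Delta^\mu|>\epsilon_0$. Before $\sigma$, the
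increment of $\Delta^\mu$ has conditional mean at most
$C(|\Delta^\mu|+l+N^{-1})/N$ in norm, and conditional second moment at most
$C/N^2$. Hence $s_\mu=\La|\Delta^{\min(\mu,\sigma)}|^2\Ra$ obeys
$s_{\mu+1}\le(1+C/N)s_\mu+C\varepsilon_N/N$. This gives $s_n\le C\varepsilon_N$
and $P(\sigma\le n)\le C\varepsilon_N$. In particular $Q^n\to Q(t)$ in
probability. Splitting the event $\sigma\le n$ according to the size of $|Q^n|$
gives, for each large $R$,
\begin{equation}
\La|Q^n-Q(t)|^2\Ra\le C_R\,\varepsilon_N+C\La|Q^n|^2;\,|Q^n|>R\Ra , \label{loc}
\end{equation}
with $C$ independent of $R$.

The counterexamples for (II) and (III) are scalar chains
\begin{equation}
Q^{\mu+1}=Q^\mu+N^{-1}\phi(|Q^\mu|)\,Z^\mu,\qquad Q^0\ge e, \label{chain}
\end{equation}
with independent copies $Z^\mu$ of a variable $Z$. To fit them into the
framework, take $J=(x,y)$ and $J*\hat J=(x\hat y+y\hat x)/2$. Start at $y=1$,
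and put $f=(\phi(|xy|)Z/y,\,0)$, with $f=0$ if $y=0$. If $Z$ is symmetric, then
$G=0$ and (a), (b) hold trivially.

We now prove (II). For $m=2$ and $\phi=O(x)$ it is the theorem of \cite{RU}. If
$\phi(x)/x$ is unbounded, let $Z$ be symmetric, with $|Z|=A\ge1$ with
probability $1/(2A^2)$ and $|Z|=1/2$ otherwise. Then (M$_2$) holds and $Q^\mu$
is a martingale. The second step alone contributes at least
$\phi(\phi(Q^0)A/N)^2/(8A^2N^2)$ to its variance, and this exceeds $N$ for a
suitable $A=A(N)$.

For $m>2$ put $X_\mu=\max(|Q^\mu|,x_*)$ with a large constant $x_*$. For
$1\le r\le m$, Minkowski's inequality gives
\[
\La X_{\mu+1}^r\Ra_\xi\le X_\mu^r\bigl(1+\kappa N^{-1}\ln X_\mu\bigr)^r
\le X_\mu^{r(1+\kappa/N)} .
\]
If $t<\kappa^{-1}\ln(m/2)$, then $p=me^{-\kappa t}>2$, and iteration yields
$\La X_n^p\Ra\le X_0^m$. Self-averaging follows from (\ref{loc}) on letting
$N\to\infty$ and then $R\to\infty$.

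Conversely, take (\ref{chain}) with a large $Q^0$. Let $Z=A=Ne^{\sqrt N}$ with
probability $A^{-m}/N$, and $Z=1-1/N$ otherwise. Then (M$_m$) holds and
$G=\phi$, so the trajectory exists for all times. If $Z^0=A$, then $\ln Q^\mu$
dominates the sequence
\[
L_1=\sqrt N,\qquad L_{\mu+1}=L_\mu+\ln\bigl(1+\kappa(1-N^{-1})L_\mu/N\bigr).
\]
As $L_\mu=O(\sqrt N)$ for $\mu\le n$, we have $L_n=(e^{\kappa t}+o(1))\sqrt N$.
Therefore $\La|Q^n|^2\Ra\ge\exp[(2e^{\kappa t}-m+o(1))\sqrt N]$, which completes
(II).

The other three statements need finer estimates. For regular $\phi$ define
\[
b_N=\ln\lambda(\ln N),\qquad H=\exp(N^{1/32}).
\]
The doubling property gives $\lambda(u+v)\le C\lambda(u)(1+v)^C$ for
$u,v\ge0$. It also gives $b_N\le C\ln_2N$, and
$\ln\lambda(c\ln N)=b_N+O(1)$ for fixed $c>0$. Note that $b_N\to\infty$.

Let $X_\mu\ge e$ be determined by the first $\mu$ patterns, with $X_0\le C$, and
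suppose
\begin{equation}
X_{\mu+1}\le X_\mu+N^{-1}\phi(X_\mu)Z_\mu,\qquad Z_\mu\ge0,\qquad
P_\xi(Z_\mu>z)\le Ce^{-z^{1/4}}, \label{hyp}
\end{equation}
where $Z_\mu$ is determined by the first $\mu+1$ patterns. Let $\tau$ be the
first step with $X_\mu>H$. Then for every $p>0$:
\begin{description}
\item[(A1)] If $\Phi(\infty)=\infty$, there is an $R$ with
$\La X_n^p;\,X_n>R,\,\tau>n\Ra\le1/H$.
\item[(A2)] If $P(\tau=k)\le\exp[CN-I(k/N)Nb_N]$ for $1\le k\le n$ and some
function $I\ge0$, then
\[
\limsup_{N\to\infty}\frac{\ln\La X_n^p;\,\tau\le n\Ra}{Nb_N}
\le\sup_{0<s\le t}\,[\,p(t-s)-I(s)\,].
\]
\end{description}

For (A1) we use $\Phi$ as a Lyapunov function, as is classical for Osgood-type
conditions (see e.g.\ \cite{FZ}). Since $\Phi$ is increasing and concave,
\begin{equation}
\Phi(X_{\mu+1})-\Phi(X_\mu)\le Z_\mu/N . \label{clock}
\end{equation}
Some $Z_\mu$ with $\mu<n$ exceeds $N^{1/4}$ with probability at most
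$CN\exp(-N^{1/16})$. The variables $\min(Z_\mu,N^{1/4})$ have conditional means
at most a constant $C_1$. By the Azuma--Hoeffding inequality their sum exceeds
$C_1n+N$ with probability at most $\exp(-\sqrt N/C)$. Choose $R$ with
$\Phi(R)\ge\Phi(X_0)+C_1t+1$ for all $N$. Then
$P(X_n>R)\le CN\exp(-N^{1/16})$. As $X_n\le H$ when $\tau>n$, (A1) follows.

For (A2) fix $0<\epsilon<1$ and put $y=N^{-1}\ln X_\mu$. For $r\ge1$,
\begin{equation}
\La X_{\mu+1}^r\Ra_\xi^{1/r}
\le X_\mu\bigl(1+C_r\,y\,\lambda(\ln N+\ln y)\bigr)
\le C_{r,\epsilon}\,e^{b_N}X_\mu^{1+\epsilon/N}. \label{step}
\end{equation}
The last step uses $y\,\lambda(\ln N+\ln y)\le C_\epsilon e^{b_N}e^{\epsilon y}$.
By Jensen's inequality the final bound also holds for all smaller $r>0$, with
the same constant. Iterate it backwards from step $n$ to step $k$. The exponent
stays below $p'=pe^{\epsilon t}$, so the conditional mean of $X_n^p$ given $k$
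patterns is at most $(Ce^{b_N})^{p'(n-k)}X_k^{p'}$. On $\tau=k$ we have
$X_{k-1}\le H$. H\"older's inequality and (\ref{step}) with $r=p'/\epsilon$
therefore give $\La X_k^{p'};\tau=k\Ra\le e^{CN}P(\tau=k)^{1-\epsilon}$. Hence
\[
\La X_n^p;\,\tau=k\Ra\le e^{CN+p'(n-k)b_N}\,P(\tau=k)^{1-\epsilon}.
\]
Sum over $k$, let $N\to\infty$, and then let $\epsilon\to0$. This proves (A2).

The lower bounds follow the strategy of \cite{RU,HJK}: one exhibits a rare event
on which the process is very large. To obtain the exact constants we use three
deterministic facts. Here $s,z>0$ and $0<\delta<1$, with $s$ and $\delta$ fixed.
\begin{description}
\item[(B1)] If $v>0$ is nondecreasing and $x_{j+1}\ge x_j+zv(x_j)/N$ for
$0\le j<k$, then
\[
k\le\frac Nz\int_{x_0}^{x_k}\frac{dy}{v(y)}+\ln\frac{v(x_k)}{v(x_0)}\;.
\]
\item[(B2)] If in addition $v=\phi$ is regular,
$sz\ge\int_{x_0}^{e^N}dy/\phi(y)$ and $k\ge(s+2\delta)N$, then
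$x_k\ge e^{\delta N}$.
\item[(B3)] If $\phi$ is regular, $x\ge e^{\delta N}$ and $x'\ge x+\phi(x)/N$,
then $\ln x'\ge\ln x+b_N-C$.
\end{description}
Indeed, (B1) follows by summing
\[
\int_{x_j}^{x_{j+1}}\frac{dy}{v(y)}\ge\frac zN\,\frac{v(x_j)}{v(x_{j+1})}
\ge\frac zN\Bigl(1-\ln\frac{v(x_{j+1})}{v(x_j)}\Bigr).
\]
If (B2) failed, (B1) would give $k\le sN+\ln\phi(e^{\delta N})<(s+2\delta)N$.
And (B3) holds because $x'/x\ge\delta\lambda(\ln(\delta N))$.

We can now prove (III). Let $\beta\ge1$ and $t<T$. Then $\rho>0$, so
$\Phi(\infty)=\infty$. The variables $X_\mu=\max(|Q^\mu|,e)$ and
$Z_\mu=|F|/\phi(X_\mu)$ satisfy (\ref{hyp}). If $\tau=k$, then (\ref{clock}) and
H\"older's inequality give
\[
\sum_{\mu<k}Z_\mu^\beta\ge k^{1-\beta}\Bigl(\sum_{\mu<k}Z_\mu\Bigr)^\beta
\ge N(k/N)^{1-\beta}\bigl(\Phi(H)-C\bigr)^\beta .
\]
For $\theta<1$ we have $\La\exp(\theta Z_\mu^\beta)\Ra_\xi\le C_\theta$.
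Moreover $\liminf\Phi(H)^\beta/b_N\ge\rho$. By the exponential Markov
inequality, (A2) applies with $I(s)=\rho's^{1-\beta}$ for any $0<\rho'<\rho$.
The infimum in (\ref{T}) is a constant times $\rho^{1/\beta}$, so for $p=2$ we
can choose $\rho'$ to make the supremum in (A2) negative. Together with (A1) and
(\ref{loc}), this gives the error $O(\varepsilon_N)$.

For the converse take (\ref{chain}) with $Q^0=e$ and a symmetric $Z$ with
$P(|Z|>z)=e^{-z^\beta}$. Let $\beta\ge1$ and $t>T$. By the doubling property
there is a subsequence of $N$ along which $\Phi(e^N)^\beta/b_N\to\rho$. Choose
$s$, and then a small $\delta$, such that
\[
\Theta:=2(t-s-2\delta)-\rho s^{-\beta}(s+2\delta)>0 .
\]
Require $Z^\mu\ge z=\Phi(e^N)/s$ in the first $k=\lceil(s+2\delta)N\rceil$
steps, and $Z^\mu\ge1$ in the others. This event has probability at least
$\exp(-kz^\beta-CN)$. On it, (B2) and (B3) give $\ln Q^n\ge(n-k)(b_N-C)$. Hence
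$\La|Q^n|^2\Ra\ge\exp[(\Theta-o(1))Nb_N]$ along the subsequence.

If $\beta<1$, take any $t>0$ and $\delta<\min(t,1)$. Require instead
$Z^\mu\ge2N/(\mu+1)$ in the first $k=\lceil\delta N\rceil$ steps, and
$Z^\mu\ge1$ in the others. The probability is at least $e^{-CN}$, because
$\sum_{j\le k}(2N/j)^\beta\le CN$. By induction $Q^\mu\ge e^{\mu+1}$ for
$\mu\le k$, since each of these steps at least triples $Q^\mu$. Then (B3) gives
$\ln Q^n\ge(n-k)(b_N-C)$, and the second moment diverges. This completes (III).

Next we turn to the walk in (IV). With $\chi=J^T\xi/|J|$, which is standard
Gaussian given the past,
\[
F=\phi(Q)\,|\xi|^2/N+2\sqrt{Q\phi(Q)}\,\chi .
\]
Thus $G=\phi$ and $l=0$. Since $\phi(x)\ge x$, (\ref{hyp}) holds for
$X=\max(Q,e)$ and $Z=|\xi|^2/N+2|\chi|$.

Let $t+2\delta<T_w$. Then $\Phi(\infty)=\infty$, and the trajectory exists for
all times. Put $x_1=\ln_2H$ and $A=\phi(x_1)/x_1$. As $\ln x_1\sim\ln_2N$ and
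$\lambda$ is unbounded, $A/b_N\to\infty$. The nondecreasing function
$v(x)=\max(\phi(x),Ax)$ equals $\phi$ on $[x_1,\infty)$, and a primitive of
$1/v$ is concave. So $\tau=k\le n$ implies
\[
t+2\delta\le\int_{x_1}^H\frac{dy}{v(y)}
\le\sum_{\mu<k}\Bigl(\frac{|\xi^\mu|^2}{N^2}+\frac{2u_\mu\chi_\mu}{N}\Bigr),
\qquad u_\mu=\frac{\sqrt{Q^\mu\phi(Q^\mu)}}{v(Q^\mu)}\le A^{-1/2}.
\]
The sum of the first terms exceeds $t+\delta$ with probability at most
$e^{-N^2/C}$, by the Chernoff bound for a chi-square variable. The second terms
form a martingale with conditionally Gaussian increments, which reaches $\delta$
at step $k$ with probability at most $\exp(-\delta^2NA/(8t))$. Hence (A2)
applies with an arbitrarily large constant $I$. With (A1) and (\ref{loc}), the
error is $O(1/N)$.

Now let $t>T_w+4\delta$, and put $y_N=2\ln N$. Taking $N=\lfloor\ln x\rfloor$ in
(\ref{Tw}), we find a subsequence along which
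\begin{equation}
T_w+\delta\ge\int_{y_N}^{e^N}\frac{dy}{\phi(y)}
=\int_{\ln_2y_N}^{\ln N}\frac{du}{\lambda(u)}\ge\frac{\ln N}{2e^{b_N}}\;.
\label{sub}
\end{equation}
In particular $b_N\ge\frac12\ln_2N$. Put $v(x)=2\sqrt{x\phi(x)}$ and
$z=(2/\delta)\int_{Q^0}^{y_N}dy/v(y)$. Since $\lambda$ tends to infinity,
$z^2=o(\ln y_N)=o(b_N)$.

Require $\chi_\mu\ge z$ in the first $\lceil\delta N\rceil$ steps. By (B1) this
takes $Q^\mu$ above $y_N$. In all later steps require $\chi_\mu\ge0$ and
$|\xi^\mu|^2\ge N$, so that $F\ge\phi(Q)$. Each of these later requirements has
conditional probability at least $1/8$. The whole event therefore has
probability at least $\exp[-CN(1+z^2)]=\exp[-o(Nb_N)]$. On it, (\ref{sub}), (B2)
with $z=1$, and (B3) give $\ln Q^n\ge(t-T_w-4\delta-o(1))Nb_N$. So every moment
diverges along the subsequence, and (IV) is proved.

It remains to prove (I). The increments of backpropagation need not satisfy
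(E$_1$) with the critical $\phi$, since a large field also increases the slope
of $g$. We therefore apply (A1) and (A2) directly. Write
$\omega(x)=\ln x\ln_2x$, $q=\sum_i|w_i|^2$, and $q'$ for the value of $q$ after
one step. The teacher is fixed, so $q/C\le|Q|\le C(1+q)$.

Suppose $a<\infty$ and fix $\kappa<\kappa_1<\kappa_+$. For a parameter $x$ set
\[
X=q+x,\qquad \zeta=\frac1X\Bigl(\sum_ih_i^2+\sqrt x\sum_jy_j^2\Bigr),\qquad
Y=X\max(1,\zeta).
\]
For large $x$, $\zeta$ is a nonnegative quadratic form in $\xi$ of trace at most
one. Therefore
\begin{equation}
\zeta\le|\xi|^2,\qquad \La e^{\theta\zeta/2}\Ra_\xi\le(1-\theta)^{-1/2}
\quad(0<\theta<1). \label{zeta}
\end{equation}
We claim that there is a constant $x_*$ such that, for all $x\ge x_*$,
\begin{equation}
N|q'-q|\le\kappa_1X\,\omega(Y)\,\frac\zeta2\,\max(1,|\xi|^2/N). \label{key}
\end{equation}
To see this, choose $a'>a$ with $\eta^2K^2a'^4<\kappa_1$, and put
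$\Gamma=a'(\omega(Y)/2)^{1/4}$. All fields lie in $[-\sqrt Y,\sqrt Y]$, and
$|g'|\le\Gamma$ on this interval if $x_*$ is large. By Cauchy--Schwarz,
$D^2\le\Gamma^2(K+M/\sqrt x)\zeta X$. Consequently
\[
\sum_i\psi_i^2\le S:=\eta^2K(K+M/\sqrt x)\,\Gamma^4\zeta X,\qquad
\Bigl|2\sum_i\psi_ih_i\Bigr|\le2\sqrt{S\zeta X}\le\frac{2S}{\eta K\Gamma^2}\;.
\]
Since $N(q'-q)=2\sum_i\psi_ih_i+N^{-1}|\xi|^2\sum_i\psi_i^2$, and $\Gamma$ is
large when $x_*$ is, (\ref{key}) follows.

Let $\phi$ be the regular function with $\lambda(u)=\max(1,\kappa_+u)$. Then
$\phi(X)=\kappa_+X\omega(X)$ for large $X$, and $b_N\sim\ln_2N$. By (\ref{key}),
$N|q'-q|\le\phi(X)Z$, where
\begin{equation}
Z=\frac{\kappa_1}{\kappa_+}\,\frac{\omega(Y)}{\omega(X)}\,\frac\zeta2\,
\max(1,|\xi|^2/N)\le\max(1,\zeta)^2\max(1,|\xi|^2/N). \label{Z}
\end{equation}
Here we used that $\omega(y)/y$ decreases for large $y$. Both $\zeta$ and
$|\xi|^2/N$ have exponential tails uniformly in $N$. So (\ref{hyp}) holds for
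$X=q+x_*$, and we let $\tau$ refer to this choice.

We next check the local conditions. Let $u=(h,y)$ be the vector of fields, which
is Gaussian with covariance $Q$, and let $\psi=(\psi_1,\dots,\psi_K,0,\dots,0)$.
Then $F=\psi u^T+u\psi^T+\psi\psi^T|\xi|^2/N$, and the limiting equation has
\begin{equation}
G(Q)=\La\psi u^T+u\psi^T+\psi\psi^T\Ra_\xi . \label{Gbp}
\end{equation}
This function is smooth on the positive definite matrices, as the Gaussian
density is. On compact sets $\La|F|^2\Ra_\xi$ is bounded, and (b) holds with
$l=O(N^{-1/2})$ by Cauchy--Schwarz.

Averaging (\ref{key}) shows that $\dot q\le C\phi(q+x_*)$, so $Q(t)$ stays
bounded on finite intervals. Gaussian integration by parts gives
$\La\psi u^T\Ra_\xi=\Lambda Q$, where $\Lambda=\La\partial\psi/\partial u\Ra_\xi$
is bounded for bounded $Q$. Hence $\frac{d}{dt}\ln\det Q\ge2\tr\Lambda$, and
$Q(t)$ stays positive definite. The trajectory thus exists for all times,
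(a) holds, and (\ref{loc}) is available with $\varepsilon_N=O(1/N)$.

To estimate $P(\tau=k)$, use (\ref{key}) again, now with
$x=x_N=\exp[(\ln N)^2]$. Put $W=N[\Phi(q'+x_N)-\Phi(q+x_N)]$. We show that
\begin{equation}
\La e^W\Ra_\xi\le C \label{W}
\end{equation}
uniformly in the state. Choose $\delta<1$ with $(1+\delta)\kappa_1<\kappa_+$.

If $|\xi|^2\le(1+\delta)N$, then $Y\le2NX$, so $\omega(Y)/\omega(X)\to1$
uniformly. Hence $W\le Z\le\theta\zeta/2$ for a fixed $\theta<1$, and
(\ref{zeta}) bounds this part of the average.

The complementary event has probability at most $e^{-N/C}$. Put
$L=\phi(X)/X\ge(\ln N)^2$. Since $\phi(y)\ge Ly$ for $y\ge X$, and
$L^{-1}\ln(1+LZ/N)$ decreases in $L$, we have for every pattern
\[
W\le\frac NL\ln\Bigl(1+\frac{LZ}N\Bigr)\le\frac{N}{(\ln N)^2}\ln(1+Z)
\le\frac{3N}{(\ln N)^2}\ln(2+|\xi|^2).
\]
With $r=\lceil6N/(\ln N)^2\rceil$, the bound $\La|\xi|^{2r}\Ra\le(N+2r)^r$ gives
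$\La e^{2W}\Ra_\xi\le(2+N+2r)^r=e^{o(N)}$. By Cauchy--Schwarz the complementary
event contributes $o(1)$, which proves (\ref{W}).

If $\tau=k$, the first $k$ values of $W$ add up to at least
\[
N[\Phi(H)-\Phi(2x_N)]=(1-o(1))\,N\ln_2N/\kappa_+ .
\]
By (\ref{W}), (A2) applies with any constant $I<1/\kappa_+$, and its right hand
side is $pt-I$. Since $\kappa_+>\kappa$ is arbitrary, (A1), (A2) and (\ref{loc})
give all the upper bounds on the order parameters in (I).

For the lower bounds let $a>0$. Then $\gamma\to\infty$, and slow variation gives
$g(h)\sim h\gamma(|h|)$. The idea is to make all hidden units nearly equal and
to keep them so. Let $\bar w$, $\bar h$, $\bar\psi$ denote means over the $K$
units, and put $x=|\bar w|^2$.

In the first step require $\sqrt N\le h_i\le\sqrt N+1$ and $|y_j|\le1$ for all
$i,j$. As $Q^0$ is positive definite, this has probability at least $e^{-CN}$.
On this event $\psi_i=-(1+o(1))\eta K\sqrt N\gamma(\sqrt N)^2$ and
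$|\xi|\ge\sqrt N/C$. So, up to factors $1+o(1)$, the same vector is added to
every $w_i$, and its length is at least $\gamma(\sqrt N)^2/C$. For a
deterministic sequence $r_N\to\infty$, the new state is therefore
\emph{aligned}, by which we mean
\[
x\ge r_N,\qquad |w_i-\bar w|\le|\bar w|/4\quad\mbox{for all }i .
\]

In an aligned state, choose a subspace of dimension $K+M$ containing all weight
vectors. Write $\xi=\chi\,\bar w/|\bar w|+\xi'+\xi''$, where $\xi'$ lies in this
subspace and is orthogonal to $\bar w$, and $\xi''$ is orthogonal to the
subspace. For $0<\delta<1/2$ and $z\ge1$ consider the event
\[
\mathcal E(z):\qquad \chi\ge\sqrt{2z},\qquad|\xi'|\le1,\qquad
|\xi''|^2\ge(1-\delta)N .
\]
Its conditional probability is at least $e^{-(1+\delta)z}/C$. On this event
$\bar h=\chi\sqrt x\to\infty$, $|h_i-\bar h|\le\bar h/2$ and
$|y_j|\le C\chi=o(\bar h)$. Here and below, $o(\cdot)$ is uniform over aligned
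states, $z$, and patterns in $\mathcal E(z)$. By slow variation,
\[
D=-(1+o(1))K\bar h\gamma(\bar h),\qquad \psi_i=(1+o(1))\bar\psi,\qquad
\bar\psi=-(1+o(1))\eta K\bar h\gamma(\bar h)^2 .
\]
In particular $\bar h=o(|\bar\psi|)$. The increments of $x$ and of
$|w_i-\bar w|^2$ are therefore, respectively,
\begin{align*}
\frac{2\bar\psi\bar h}N+\frac{\bar\psi^2|\xi|^2}{N^2}
 &=(1+o(1))\frac{\bar\psi^2|\xi|^2}{N^2}\;,\\
\frac{2(\psi_i-\bar\psi)(h_i-\bar h)}N+\frac{(\psi_i-\bar\psi)^2|\xi|^2}{N^2}
 &=o(1)\,\frac{\bar\psi^2|\xi|^2}{N^2}\;.
\end{align*}
So the state remains aligned. Furthermore $\gamma(\bar h)\ge\gamma(\sqrt x)$ and
$2\gamma(\sqrt x)^4/\omega(x)\to a^4$. For any fixed
$0<\kappa_-<(1-\delta)\kappa$, the new value of $x$ thus satisfies
\[
x'\ge x+N^{-1}z\,\kappa_-\,x\,\omega(x).
\]

After the first step, require $\mathcal E(z)$ with $z=\ln_2N/(\delta\kappa_-)$
for $k=\lceil(\delta+2\delta^2)N\rceil$ steps, and $\mathcal E(1)$ from then on.
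Apply (B2) and (B3) with $\lambda(u)=\max(1,\kappa_-u)$, with $s=\delta$, and
with $\delta^2$ in place of $\delta$. For $3\delta<t$, the state at step $n$ is
aligned and has $\ln x\ge(t-3\delta)N\ln_2N$. The probability of the whole event
is at least
\[
\exp\bigl[-(1+\delta)(1+2\delta)N\ln_2N/\kappa_--CN\bigr].
\]
Since $|Q|\ge x/C$, letting $\delta\to0$ and $\kappa_-\to\kappa$ gives the lower
bound in (\ref{rate}). If $a=\infty$, then $\kappa_-$ may be arbitrarily large,
and all moments diverge for every $t>0$.

Finally consider $\epsilon_g$. In an aligned state $\mathcal E(1)$ has
probability at least $1/C$ and implies $D^2\ge x$, so $\epsilon_g\ge x/C$. The
event just constructed therefore makes $\La\epsilon_g\Ra$ diverge for
$t>1/\kappa$. On the other hand, $\epsilon_g$ is a continuous function of $Q$
and is bounded by $C_p(1+|Q|)^p$ for every $p>1$. For $t<1/\kappa$ the moment
bounds make it uniformly integrable, and convergence in probability gives
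convergence of its average. This completes the proof of (I).

Two limitations should be noted. Nothing is claimed at the critical time itself,
and in (III) and (IV) the divergence is asserted only along a subsequence of
$N$. Apart from this, the results decide self-averaging for the stated classes.
They also show that existence of the deterministic trajectory for all times does
not settle the matter. In the examples for (III) the trajectory is constant, and
the time at which the variance explodes is fixed entirely by the tails and the
growth of the increments far away from it.

\begin{thebibliography}{99}
\bibitem{note} Here $\lambda(u)=\kappa u\ln u\cdots$ for large $u$. If the
product has $j$ logarithmic factors, then
$u\lambda'(u)/\lambda(u)\le1+j/\ln u$. This is bounded, which gives the doubling
property. Extend the product formula for $\phi$ down to $x=1$. Then
$\phi(e^y)=e^y\phi(y)$ for $y\ge1$, so $\int_y^{e^y}dx/\phi(x)$ does not depend
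on $y$ and equals $\int_1^e dx/(\kappa x)=1/\kappa$. The integral in (\ref{Tw})
consists of two such pieces.
\end{thebibliography}

\end{document}
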